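# The Price of Depth in Continual Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual representation learning rests on the hope that a hard task becomes easy once suitable features have been learned from earlier tasks. We test this hope under very favorable conditions. Every neuron of a threshold network of size $S$ and depth $L$ is taught as its own task, in the right order, with noiseless labels and a common input distribution. Each task is then a linear classification problem over the tasks before it.

We prove that, under the learning with errors assumption, the sample complexity of polynomial-time learning is nevertheless $S^{\Theta(L)}$. Such curricula are therefore efficiently learnable if and only if their depth is bounded. The lower bound holds even for joint training with full replay. It falls on the first tasks, and no polynomial amount of later data compensates for it.

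We also show that the obstruction is computational. Given an agnostic learner for a single module, a data filter lets a one-pass, zero-forgetting learner stack modules to any depth with only polynomial error accumulation.

## 1 Introduction

Architecture-based continual learning avoids forgetting by freezing trained weights. Each new task adds a few units that read the frozen features (Rusu et al., 2016; Mallya and Lazebnik, 2018). Repeating this step produces a deep representation, although no single step trains more than a small module.

Li, Li, Asif and Oymak (2022) studied the statistical side of this process. Their experiments suggest that tasks with large datasets should come first. Their theory bounds the finite-sample error accumulated over $T$ tasks by $T^2$ times a single-task rate, plus mismatch terms. That bound needs exact empirical risk minimization (ERM). It also *assumes* that the suboptimality inherited by a new task is at most the average suboptimality of its predecessors, up to an additive term. They leave open how errors accumulate in concrete models such as neural networks. This leads to our question.

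> *If every task is easy given the tasks before it, can the whole sequence be learned efficiently? How much data is needed, and which tasks need it?*

We answer it for networks in which each task contributes one neuron.

• **Errors must compound exponentially in depth.** Under a standard lattice assumption, every polynomial-time learner needs $S^{\Omega(L)}$ samples (Theorem 1). Training and freezing one neuron at a time succeeds with $S^{O(L)}$ samples (Proposition 2). Up to the constant in the exponent, no efficient method improves on this greedy procedure.

• **Large datasets must come first.** The lower bound restricts only the sample sizes of the first-layer tasks. One schedule of sample sizes succeeds when used in decreasing order and defeats every efficient learner when reversed (Corollary 3).

• **Robust modules remove the price of depth.** If one module can be learned agnostically, then networks of any depth can be learned in one pass, without replay and with polynomial overhead (Theorem 4). The deployed network has exactly one module per task.

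It matters that each task comes with its own data, as is usual in continual learning. If all tasks label the *same* inputs, as in chain-of-thought supervision, then $O(S^2)$ inputs suffice at any depth for constant accuracy and confidence. Our results separate these two forms of supervision superpolynomially.

## 2 Related Work

**Continual and lifelong learning.** Balcan et al. (2015), Cao et al. (2022) and Wang et al. (2025) bound the sample complexity of tasks that share one representation. Chen et al. (2022) prove memory lower bounds. Li et al. (2022) combine new and frozen features additively. We let new features be computed *from* frozen ones, which is what creates depth. Our lower bound places no restriction on memory.

**Hierarchical learning.** The closest work is that of Rivest and Sloan (1994), whose model we adopt. They teach a circuit gate by gate and observe that errors can snowball. For two-input gates, they prevent this by keeping all consistent gates and abstaining when these disagree. This notion of reliable learning already needs exponentially many samples for conjunctions (Kivinen, 1995). Deng et al. (2021) study task hierarchies with a modular architecture. To our knowledge, it was open whether gate-by-gate teaching suffices for every efficiently learnable class of gates. Theorem 1 shows that it does not, and Theorem 4 extends the positive result to every agnostically learnable class.

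When all intermediate values are revealed on the same input, deep computations are efficiently learnable (Wies et al., 2023; Malach, 2024; Joshi et al., 2025). Hanneke et al. (2026) study the sample complexity of that setting.

**Hardness of learning networks.** Klivans and Sherstov (2009) and Li, Zadik and Zampetakis (2024) give lattice-based hardness results for shallow networks when only the output is observed. Tiegel (2023) does so for agnostic learning of halfspaces. Constant-depth threshold networks become easy once every neuron is taught, by Proposition 2, so a different construction is needed here.

**Borrowed techniques.** Decrypting a lattice ciphertext with quadratic threshold gates is due to Klivans and Sherstov. Lemma 5 adapts the Gaussian form of LWE from Bruna et al. (2021) and Gupte et al. (2022). Masked table lookups come from side-channel cryptography (Chari et al., 1999; Ishai et al., 2003). Our filter is related to reliable agnostic learning (Kalai et al., 2012) and to the abstaining committees of Goldwasser et al. (2020). The main new ingredient is a mechanism by which a rare unlearned feature conceals a polynomially more frequent one.

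## 3 Continual Learning with Stacked Features

**Notation.** Write $[T]=\{1,\dots,T\}$, and let $\mathbf 1[\cdot]$ denote an indicator.

**Definition 1 (Threshold curriculum).** A threshold curriculum consists of a distribution $\mathcal D$ on $\{0,1\}^d$ and functions $f_1,\dots,f_T$, divided into consecutive layers, with
$$f_t(x)=\mathbf 1\big[\langle w_t,(x,f_1(x),\dots,f_{t-1}(x))\rangle+b_t\ge0\big].$$
Each $f_t$ reads only the input and earlier layers. The curriculum has *depth* $L$ if there are at most $L$ layers. It has *size* $S$ if $d+T\le S$ and all weights and biases are integers of magnitude at most $S$.

Task $t$ supplies examples $(x,f_t(x))$ with $x\sim\mathcal D$. All examples are independent, within and across tasks. The learner knows the layers, but not the weights or $\mathcal D$.

For integer $u$ we have $\mathbf 1[u\ge0]=\mathrm{ReLU}(u+1)-\mathrm{ReLU}(u)$. Each task can thus be viewed as adding two ReLU units. Given the true earlier features, the perceptron algorithm learns it in polynomial time.

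**Greedy stacking.** The natural zero-forgetting learner handles the tasks in order. For task $t$, let $z(x)$ consist of $x$, the constant $1$, and the frozen predictions of the earlier layers. The learner solves
$$\min\|w\|_2^2\quad\text{subject to}\quad(2y-1)\langle w,z(x)\rangle\ge1\ \text{ for all examples }(x,y)\text{ of task }t.\tag{STACK}$$
It freezes $\hat f_t(x)=\mathbf 1[\langle w,z(x)\rangle\ge0]$ and discards the data. If the program is infeasible, it takes $w=0$.

## 4 Tight Bounds for Efficient Learners

We use learning with errors (LWE) with a polynomial modulus.

**Assumption 1 (LWE).** Let $q=n^9$, and let $s^\circ$ be uniform in $\{0,1\}^n$. Consider an oracle returning
$$\big(a,\ \langle a,s^\circ\rangle+e \bmod 1\big),\qquad a\text{ uniform in }\{0,\tfrac1q,\dots,\tfrac{q-1}q\}^n,\quad e\sim\mathcal N(0,n^{-14}).$$
No probabilistic polynomial-time algorithm distinguishes it, with non-negligible advantage, from an oracle whose second component is uniform and independent of $a$.

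Binary secrets are as hard as uniform ones, up to polynomial changes in the parameters (Brakerski et al., 2013). The assumption therefore follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009).

Our main result covers arbitrary learners. They may sample tasks in any order, store all data, retrain everything, and output any circuit.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $L\ge125$ and $\gamma>0$. No $\mathrm{poly}(S)$-time learner has both of the following properties.*

1. *It draws at most $S^{L/100}$ examples from each first-layer task, and any number from the other tasks.*
2. *On every threshold curriculum of size $S$ and depth $L$, with probability at least $\gamma$, it predicts the last task with error at most $\frac12-\gamma$.*

*If the allowed depth tends to infinity with $S$, however slowly, then no polynomial-time learner has property 2, whatever the sample sizes.*

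**Proof sketch:** The input contains lattice ciphertexts. Each has a hidden integer $\kappa$ whose parity is the message. A neuron that knows the key can test whether $\kappa=z$, and an OR over odd $z$ decrypts. Teaching such a neuron would ordinarily reveal the key.

Suppose, however, that earlier neurons recognize a rare set of inputs that the learner cannot recognize. On these inputs, we make the neuron also fire when $\kappa\equiv z\pmod{2p}$ for some prime $p$ in a list of $m$ primes. Within the relevant range, these progressions meet only at $z$. If the rare inputs have relative frequency $1/m$, the label is therefore distributed exactly as $\mathbf 1[\kappa\equiv z\bmod 2p]$ for a *random* $p$ in the list. Under LWE, such labels reveal nothing.

So a hidden set protects the neurons that recognize a set $\Theta(m)$ times larger. Each round of this amplification takes five layers. Appendix A gives the proof.

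The lower bound is matched by greedy stacking with geometrically decreasing sample sizes. The proof is a short coupling argument, given in Appendix B.

**Proposition 2.** *Let $\varepsilon,\delta\in(0,1)$, and give each task in layer $l$*
$$N_l=\lceil1/\varepsilon\rceil\,\lceil S^4/\delta\rceil^{\,L-l+1}$$
*examples. With probability at least $1-\delta$, greedy stacking achieves*
$$\Pr_{x\sim\mathcal D}\big[\hat f_t(x)\ne f_t(x)\text{ for some }t\big]\le\varepsilon.$$
*Its running time is polynomial in $S$ and $N_1$. If instead all tasks label the same inputs, then $S^2/(\varepsilon\delta)$ inputs suffice at every depth.*

**Corollary 3 (Large datasets first).** *Suppose Assumption 1 holds. Fix $L\ge500$ and $\varepsilon=\delta=0.1$. With sample sizes $N_1,\dots,N_L$ for layers $1,\dots,L$, greedy stacking learns all tasks in polynomial time. With sample sizes $N_L,\dots,N_1$, no polynomial-time learner achieves error $0.49$ on the last task with probability $0.01$ on every curriculum.*

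Indeed, the reversed schedule gives each first-layer task $100S^4$ examples, which is at most $S^{L/100}$ for large $S$.

**Interpretation:** In the hard curricula, the first layer is active on only an $S^{-\Omega(L)}$ fraction of inputs. Replacing it by zero barely changes any task, so it is not needed to *represent* the later tasks. It is needed to *learn* them. The accuracy required of a feature is thus governed by the depth that will be built on it, and can far exceed the accuracy required on its own task.

## 5 Stacking to Any Depth with Agnostic Modules

We now allow an arbitrary input space $\mathcal X$, tasks $f_t:\mathcal X\to\{0,1\}$, and classes $\mathcal G_t$ of modules $\mathcal X\times\{0,1\}^{t-1}\to\{0,1\}$.

**Definition 2 (Mismatch).** The tasks have mismatch at most $\nu$ if there are $g_t\in\mathcal G_t$ with
$$\Pr_{x\sim\mathcal D}\big[f_t(x)\ne g_t(x,f_1(x),\dots,f_{t-1}(x))\text{ for some }t\big]\le\nu.$$

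An *agnostic learner* $\mathcal A$ takes $n_{\mathcal A}(\alpha,\delta)$ examples from an arbitrary labeled distribution. With probability $1-\delta$, it returns a classifier whose error exceeds the best error in $\mathcal G_t$ by at most $\alpha$.

Using $\mathcal A$ greedily is not enough, as a small example shows. Take disjoint events $E_t$ of probability $\alpha(3/2)^{t-2}$, and let all $f_t\equiv0$. For $t\le2$, let $\mathcal G_t=\{0,\mathbf 1_{E_t}\}$. For $t\ge3$, let $\mathcal G_t$ consist of $\mathbf 1_{E_t}$ and the OR of the two preceding features. The mismatch is zero.

The first two tasks may return $\mathbf 1_{E_1}$ and $\mathbf 1_{E_2}$, whose errors are at most $\alpha$. Since $(3/2)^2<3/2+1$, the exact risk minimizer at every later task is then $\mathbf 1_{E_t}$. The error becomes constant after $O(\log(1/\alpha))$ tasks. Hence an averaging assumption of the kind made by Li et al. (2022) can fail for stacked features.

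The remedy is to train only on a *trusted set* $\Omega_t$ of inputs. For a weight function $\omega(x,y)\in[0,1]$, the subroutine $\mathrm{Fit}(\omega)$ draws fresh examples from the current task. It keeps each label with probability $\omega(x,y)$ and otherwise replaces it by a fair coin. It then runs $\mathcal A$ on the features $(x,\hat f_1(x),\dots,\hat f_{t-1}(x))$. We view its output as a function of $x$.

**Algorithm 1 (Filtered stacking).** Set $\Omega_0=\mathcal X$. For $t=1,\dots,T$:

1. Set $U_0=\Omega_{t-1}$. Compute $\hat f_t=\mathrm{Fit}(\mathbf 1[x\in U_0])$ and freeze it.
2. For $i=1,\dots,T$, compute $h_i=\mathrm{Fit}(\omega_i)$ with
$$\omega_i(x,y)=\mathbf 1[x\in U_{i-1}]\Big(\mathbf 1[\hat f_t(x)\ne y]+\tfrac1T\mathbf 1[\hat f_t(x)=y]\Big),$$
and set $U_i=\{x\in U_{i-1}:h_i(x)=\hat f_t(x)\}$.
3. Set $\Omega_t=U_T$ and discard the data.

**Theorem 4.** *Suppose the mismatch is at most $\nu$. Algorithm 1 uses $(T+1)\,n_{\mathcal A}(\alpha,\delta/(2T^2))$ examples per task. With probability at least $1-\delta$,*
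$$\Pr_{x\sim\mathcal D}\big[\hat f_t(x)\ne f_t(x)\text{ for some }t\big]\le30\,T^2(\nu+T\alpha).$$

**Discussion.** The proof, in Appendix C, separates two kinds of error. Errors outside the trusted set do not affect later training, so they merely add up. Errors inside it do compound, but the filter limits their growth to a factor $1+2/T$ per task.

• **The gap is computational.** For modules of VC dimension $v$, ERM has $n_{\mathcal A}=O((v+\log(1/\delta))/\alpha^2)$. So threshold curricula of any depth can be learned in one pass from $\mathrm{poly}(S,1/\varepsilon)$ examples, given an ERM oracle for a single neuron.

• **Efficient cases.** Algorithm 1 runs in polynomial time whenever $\mathcal A$ does. One example is threshold neurons of constant fan-in with arbitrary real weights and inputs, where ERM can be done by enumeration.

• **Inference cost.** The classifiers $h_i$ only select training examples. Prediction uses $\hat f_1,\dots,\hat f_T$ alone.

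## 6 Conclusion and Discussion

A perfect curriculum does not make deep networks efficiently learnable. When tasks have separate datasets, efficient learners pay $S^{\Theta(L)}$ samples, and they must pay at the start. Two resources remove this cost: labeling common inputs across tasks, and learning single modules agnostically.

**Limitations and future directions.** Theorem 1 is a conditional worst-case result with a specially constructed input distribution. Whether it holds for uniform or Gaussian inputs is open. It uses binary labels, and does not cover tasks that reveal real-valued activations. We have not optimized the constants in the exponents or the powers of $T$. Finally, agnostic learnability of the modules is sufficient for unbounded depth and realizable learnability is not, but we do not know the exact condition between them.

## Organization of the Appendix

1. Appendix A proves Theorem 1.
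2. Appendix B proves Proposition 2.
3. Appendix C proves Theorem 4.

## A Proof of Theorem 1

Throughout, $n$ is large and "negligible" means $n^{-\omega(1)}$. As usual, the reductions handle real numbers to polynomially many bits, at negligible statistical cost. Set
$$Q=n^4,\qquad\tau=nQ,\qquad\sigma=1/n,\qquad R=2n^3Q,\qquad\Delta=8n,\qquad k=2n+1.$$
Let $\mathcal P$ be the set of primes in $(Q,2Q]$, and let $m=|\mathcal P|$. By the prime number theorem, $m\ge2n^3$. Write $\varphi_\varsigma$ for the density of $\mathcal N(0,\varsigma^2)$.

**Fact 1.** *If $P>0$ and $\varsigma/P\ge n/4$, then $P\sum_{y\in x+P\mathbb Z}\varphi_\varsigma(y)=1\pm e^{-\Omega(n^2)}$ for all $x$.*

Indeed, by Poisson summation the left side equals $\sum_{i\in\mathbb Z}e^{-2\pi^2i^2\varsigma^2/P^2}\cos(2\pi ix/P)$.

### A.1 Ciphertexts with many moduli

A *key* is $s=(s^\circ,\mathbf 1-s^\circ,1)\in\{0,1\}^k$ with $s^\circ$ uniform. It has exactly $n+1$ ones. For an integer $2\le P\le4Q$ and $u\in\mathbb Z_P$, let $\mathsf E_s(P,u)$ be the distribution on $(c,\kappa)\in\mathbb R^k\times\mathbb Z$ with density proportional to
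$$\Big(\prod_{i=1}^k\varphi_\tau(c_i)\Big)\,\varphi_\sigma(\langle c,s\rangle-\kappa)\,\mathbf 1[\kappa\equiv u\bmod P].\tag{1}$$

Integrating out $c$ leaves a Gaussian weight on $\kappa$ with variance $(n+1)\tau^2+\sigma^2$. Given $\kappa$, the vector $c$ is Gaussian. So $\mathsf E_s(P,u)$ can be sampled efficiently when $s$ is known. By Fact 1, the total mass of (1) is $(1\pm e^{-\Omega(n^2)})/P$. This has two consequences.

**(E1)** Fix $p\in\mathcal P$ and a bit $\mu$. Draw $u$ uniformly among the residues modulo $2p$ of parity $\mu$, and then sample from $\mathsf E_s(2p,u)$. The result is negligibly close to $\mathsf E_s(2,\mu)$ in total variation.

**(E2)** Call $(c,\kappa)$ *good* if $\|c\|_\infty\le n\tau$ and $|\langle c,s\rangle-\kappa|\le1/8$. A sample is good except with negligible probability. To see this, note that $\sum_\kappa\varphi_\sigma(\langle c,s\rangle-\kappa)=O(n)$, so the Gaussian tail bound handles the first condition. The terms violating the second condition sum to $e^{-\Omega(n^2)}$. A good pair has $|\kappa|\le R$.

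**Lemma 5.** *Let $s$ be a random key. Under Assumption 1, the following oracles are computationally indistinguishable. On query $(P,u)$, the real oracle returns the component $c$ of a fresh sample from $\mathsf E_s(P,u)$. The null oracle returns a fresh sample from $\mathcal N(0,\tau^2I_k)$.*

**Proof.** We answer each query using one sample $(a,\beta)$ from the oracle of Assumption 1.

• **Step 1: Fixing the weight of the secret.** Draw $a'$ uniformly from the same grid as $a$. Replace the sample by $((a+a',a'),\ \beta+\sum_ia'_i)$, reduced modulo 1. This is an LWE sample for $s'=(s^\circ,\mathbf 1-s^\circ)$, which has exactly $n$ ones. Call it $(a,\beta)$ again.

• **Step 2: Making $a$ continuous.** Let $\varsigma=n^{-7}$. Replace $a$ by $a^*=a+g\bmod1$ with $g\sim\mathcal N(0,\varsigma^2I_{2n})$, and add $\mathcal N(0,n\varsigma^2)$ noise to $\beta$. For the analysis, write this noise as $\sum_is'_ie_i$ with independent $e_i\sim\mathcal N(0,\varsigma^2)$. The second component becomes
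$$\langle a^*,s'\rangle+e+\sum_is'_i(e_i-g_i)\bmod1.$$
The pairs $(a_i^*,e_i-g_i)$ are independent. The density of each at $(x,y)$ is
$$\frac1q\sum_{v\in x+\mathbb Z/q}\varphi_\varsigma(v)\varphi_\varsigma(y+v)=\varphi_{\sqrt2\varsigma}(y)\cdot\frac1q\sum_{v\in x+\mathbb Z/q}\varphi_{\varsigma/\sqrt2}(v+y/2).$$
By Fact 1 this is $(1\pm e^{-\Omega(n^2)})\varphi_{\sqrt2\varsigma}(y)$. Up to negligible error, $a^*$ is therefore uniform on $[0,1)^{2n}$, and the total noise is an independent Gaussian of variance $(2n+1)n^{-14}$. This is less than $\sigma^2/P^2$. Add further noise to reach variance $\sigma^2/P^2$, and call the second component $\beta^*$.

• **Step 3: Lifting.** Append the coordinate $a_k^*=u/P-\beta^*\bmod1$. Since $s_k=1$, the vector $a^*\in[0,1)^k$ has density
$$\sum_{z\in\mathbb Z}\varphi_{\sigma/P}(\langle a^*,s\rangle-u/P-z).$$
Draw each $c_i$ from $P(a_i^*+\mathbb Z)$ with probability proportional to $\varphi_\tau(c_i)$. As $\tau/P\ge n/4$, each normalizing constant is $(1\pm e^{-\Omega(n^2)})/P$. Also $\langle c,s\rangle/P\equiv\langle a^*,s\rangle\pmod1$, because $s$ is integral. So $c$ has density
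$$(1\pm e^{-\Omega(n^2)})\Big(\prod_i\varphi_\tau(c_i)\Big)\,P\sum_{\kappa\equiv u\bmod P}\varphi_\sigma(\langle c,s\rangle-\kappa),$$
which matches the real oracle.

If instead $\beta$ is uniform and independent, then $a^*$ is negligibly close to uniform on $[0,1)^k$. The same computation shows that $c$ matches the null oracle. ∎

For odd $z\in[-R,R]$, define
$$\Pi_z=\{\kappa\in\mathbb Z:\ \kappa\ne z\text{ and }2p\mid\kappa-z\text{ for some }p\in\mathcal P\}.$$
All elements of $\Pi_z$ are odd.

**Lemma 6.** *For every integer $\kappa\in[-R,R]$ and uniform $p\in\mathcal P$,*
$$\Pr_p[\kappa\equiv z\bmod2p]=\mathbf 1[\kappa=z]+\tfrac1m\mathbf 1[\kappa\in\Pi_z].$$

**Proof.** Suppose two distinct primes $p,p'$ satisfy the congruence. Then $\kappa-z$ is divisible by $2pp'>2Q^2\ge2R\ge|\kappa-z|$, so $\kappa=z$. ∎

### A.2 The hard curriculum

Let $J=\lfloor(L-2)/5\rfloor$. Since $L\ge125$, we have $J\ge24$ and $J\ge L/6$. Draw independent keys $s^0,\dots,s^J$.

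• **Step 1: Encoding ciphertexts.** Let $V$ be the set of integers in $[-\Delta n\tau,\Delta n\tau]$, and let $\bar c_i$ be the element of $V$ nearest to $\Delta c_i$. A *block* encodes $c$ by the bits
$$\mathbf 1[\bar c_i=v,\ \bar c_{i'}=v'],\qquad i,i'\in[k],\quad v,v'\in V.$$
These include the bits $\mathbf 1[\bar c_i=v]$.

Put $\Lambda=\langle\bar c,s\rangle$. Both $\Lambda$ and $\Lambda^2$ are integer linear functions of the block. For a good pair, $|\Lambda-\Delta\kappa|\le(n+1)/2+n\le2n$. Hence, for integers $z$,
$$(\Lambda-\Delta z)^2\le4n^2\iff\kappa=z.\tag{2}$$
Let $M$ be the power of two in $(4\Delta R,8\Delta R]$. For good pairs and $|z|\le R$, we have $|\Lambda|<M/2$ and $|\Lambda-\Delta z|<M$.

• **Step 2: Hints.** A *hint* for a key $s$ is generated from independent uniform $\rho_1,\dots,\rho_k\in\mathbb Z_M$ and $r\in\{0,1\}$. It is a bit string with three parts.

1. The mask bit $r$.
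2. For each $i\in[k]$ and $v\in V$, the binary digits of the *entry* $(vs_i+\rho_i)\bmod M$.
3. For each odd $z\in[-R,R]$ and each $0\le y<kM$, the *table bit* $\mathbf 1[\kappa_y\in\Pi_z]\oplus r$. Here $\kappa_y$ is obtained by reducing $y-\sum_i\rho_i$ modulo $M$ into $(-M/2,M/2]$, dividing by $\Delta$, and rounding to a nearest integer.

A hint has length $K=O(n^{16})$. For every fixed key, each single bit of a hint is a fair coin.

• **Step 3: The input distribution.** To sample $x\sim\mathcal D$, first draw a hidden $\lambda\in\{0,\dots,J\}$ with
$$\Pr[\lambda\le j]=(2/m)^{J-j}.$$
For each $j<J$, independently draw a fresh hint $h^j$ for the *next* key $s^{j+1}$. Let $h^J$ be uniform in $\{0,1\}^K$. The level-$j$ message is
$$\mu^j=h^j\ \text{ if }\lambda\le j,\qquad\mu^j=0^K\ \text{ otherwise}.$$
For each level $j$ and each $b\in[K]$, independently draw a pair $(c,\kappa)\sim\mathsf E_{s^j}(2,\mu^j_b)$. The input $x$ is the concatenation of the $(J+1)K$ resulting blocks.

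• **Step 4: The network.** Each block $b$ of each level $j\ge1$ has five layers of neurons. They access $\mu^{j-1}$ through the readouts of level $j-1$, and parse it as a hint.

1. *Selectors.* For each binary digit of each entry $(i,v)$, take its AND with $\mathbf 1[\bar c_i=v]$. Let $Y$ be the sum of all selectors, weighted by the place values of their digits.
2. *Comparators.* Compute $\mathbf 1[Y\ge y]$ for $0\le y\le kM$.
3. *Lookups.* Let $e_{z,y}$ be the AND of $\mathbf 1[Y\ge y]$, the negation of $\mathbf 1[Y\ge y+1]$, and table bit $(z,y)$.
4. *Detectors.* Let $r'$ be the first bit of $\mu^{j-1}$, and let $\Lambda=\langle\bar c,s^j\rangle$. For each odd $z\in[-R,R]$, compute
$$\mathbf 1\Big[4n^2-(\Lambda-\Delta z)^2+M^2\Big(\sum_ye_{z,y}-r'\Big)\ge0\Big].$$
5. *Readout.* Take the OR of the detectors of the block.

Level 0 has only detectors, without the $M^2$ term, and readouts. Its detectors form the first layer of the network. The last task is one of the readouts of level $J$.

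Every neuron is a linear threshold function of the input and of earlier layers. The depth is $5J+2\le L$. There are $O(n^{32})$ inputs and neurons, and the weights are integers of magnitude $O(n^{16})$. So the curriculum has size $S=n^{33}$. The first layer has $KR=O(n^{23})$ neurons.

**Lemma 7.** *Suppose all pairs are good. Then the readouts of level $j$ equal $\mu^j$. The detector for $z$ on a level-$j$ block with hidden integer $\kappa$ outputs*
$$\mathbf 1[\kappa=z]+\mathbf 1[\kappa\in\Pi_z]\cdot\mathbf 1[\lambda<j,\ r=0],\tag{3}$$
*where $r$ is the mask bit of $h^{j-1}$. The second term is absent for $j=0$.*

**Proof.** We use induction on $j$. If $j=0$ or $\lambda\ge j$, the $M^2$ term is absent or zero, and (3) follows from (2).

Otherwise $\mu^{j-1}=h^{j-1}$ is a hint for $s^j$, and
$$Y=\sum_iX_i,\qquad X_i=(\bar c_is^j_i+\rho_i)\bmod M.\tag{4}$$
Thus $Y-\sum_i\rho_i\equiv\Lambda\pmod M$, and so $\kappa_Y=\kappa$. It follows that
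$$\sum_ye_{z,y}-r'=\big(\mathbf 1[\kappa\in\Pi_z]\oplus r\big)-r=(1-2r)\,\mathbf 1[\kappa\in\Pi_z].$$
If $\kappa\notin\Pi_z$, the detector outputs $\mathbf 1[\kappa=z]$ by (2). If $\kappa\in\Pi_z$, it outputs $\mathbf 1[r=0]$, because $4n^2<(\Lambda-\Delta z)^2<M^2$. This proves (3).

By (3), some detector fires exactly when $\kappa$ is odd. So the readout equals the message bit. ∎

Define the *ideal label* of a level-$j$ neuron as follows. For a readout it is $\mu^j_b$. For a detector it is (3). For the other neurons it is the value computed directly from $\mu^{j-1}$ and the block. By (E2) and Lemma 7, ideal and true labels differ with negligible probability.

### A.3 All tasks can be simulated without the keys

Each example reveals the value of only one neuron. We use this to remove the keys one at a time.

• **Step 1: Key-free labels.** For a neuron of level $j$, define a *simulated label* that depends only on $\mathbf 1[\lambda\le j]$, the neuron's block, and fresh coins.

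- *Selectors, comparators and lookups.* If $\lambda>j$, evaluate the neuron with $\mu^{j-1}=0^K$. If $\lambda\le j$, do the same with probability $1-2/m$. With the remaining probability, evaluate it using independent uniform $X_1,\dots,X_k\in\mathbb Z_M$ as the entries $(i,\bar c_i)$, and a fair coin as the table bit. The other entries do not affect its value.
- *Detectors.* If $j=0$ or $\lambda>j$, output 0. Otherwise draw $p\in\mathcal P$ and then $u\in\mathbb Z_{2p}$ uniformly, and output $\mathbf 1[u\equiv z\bmod2p]$.
- *Readouts.* Output 0 if $\lambda>j$, and a fair coin otherwise.

• **Step 2: Hybrids.** For $0\le j\le J+1$, the experiment $H_j$ draws the keys once and answers each request for an example as follows. It samples as in $\mathcal D$, but the blocks of all levels below $j$ encode independent $\mathcal N(0,\tau^2I_k)$ vectors. Tasks of levels below $j$, and all first-layer tasks, receive simulated labels. The other tasks receive ideal labels.

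**Lemma 8.** *For $0\le j\le J$, the experiments $H_j$ and $H_{j+1}$ are computationally indistinguishable.*

**Proof.** Let $\mathcal O$ be one of the two oracles of Lemma 5, with unknown key $s^j$. We build an efficient simulation that is negligibly close to $H_j$ if $\mathcal O$ is real, and to $H_{j+1}$ if $\mathcal O$ is null.

The simulator draws $s^{j+1},\dots,s^J$ itself. For each example it draws $\lambda$ and $h^j,\dots,h^J$, none of which needs $s^j$. It generates the blocks above level $j$ together with their hidden integers, and uses Gaussian vectors below level $j$. It obtains block $b$ of level $j$ from $\mathcal O(2,\mu^j_b)$, with one exception in Case 4 below.

We fix all keys and check the distribution of one example. This suffices because examples are independent given the keys.

*Case 1: the task is not of level $j$, or it is in the first layer.* Both hybrids use the same labeling rule. The simulator can apply it, since simulated labels need no key, and ideal labels above level $j$ use only variables that the simulator generated.

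*Case 2: a readout of level $j$.* Output $\mu^j_b$. With the real oracle this is the ideal label. With the null oracle the input does not depend on $h^j$, and $h^j_b$ is a fair coin. So the output is distributed as the simulated label.

For the remaining cases we have $j\ge1$, and we use the following observation. In $H_j$, the input depends on $\lambda$ only through $\max(\lambda,j)$, and it does not depend on $h^{j-1}$. Therefore:

$(\ast)$ Condition on $\lambda\le j$, on the input, and on its hidden integers. Then the event $\lambda<j$ has probability $2/m$. The variables $\rho_1,\dots,\rho_k,r$ of $h^{j-1}$ remain uniform, and are independent of each other and of this event.

*Case 3: a selector, comparator or lookup of level $j$.* Output the simulated label. With the null oracle this is $H_{j+1}$ by definition.

With the real oracle we compare to the ideal label. The two rules agree when $\lambda>j$. When $\lambda\le j$, apply $(\ast)$. With probability $1-2/m$ the message $\mu^{j-1}$ is zero. Otherwise the $X_i$ in (4) are independent and uniform. The neuron reads at most one table bit, which the mask $r$ makes uniform and independent of the $X_i$. So the two labels have the same conditional distribution.

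*Case 4: the detector for $z$ on block $b$ of level $j$.* If $\lambda>j$, output 0. This matches both hybrids, since in $H_j$ the integer $\kappa$ is then even.

If $\lambda\le j$, draw $p\in\mathcal P$ uniformly, and draw $u\in\mathbb Z_{2p}$ uniformly subject to $u\equiv\mu^j_b\pmod2$. Obtain block $b$ from $\mathcal O(2p,u)$, and output $\mathbf 1[u\equiv z\bmod2p]$.

With the null oracle, the input is independent of $h^j$, $p$ and $u$. Since $h^j_b$ is a fair coin, $u$ is uniform in $\mathbb Z_{2p}$. This is the simulated label.

With the real oracle, (E1) shows that, up to negligible error, the block has the law $\mathsf E_{s^j}(2,\mu^j_b)$ and is independent of $p$. The output equals $\mathbf 1[\kappa\equiv z\bmod2p]$. By Lemma 6, its conditional mean given the input and $\kappa\in[-R,R]$ is
$$\mathbf 1[\kappa=z]+\tfrac1m\mathbf 1[\kappa\in\Pi_z].$$
By $(\ast)$, the event $\{\lambda<j,\ r=0\}$ has conditional probability $\frac2m\cdot\frac12=\frac1m$. So the ideal label (3) has the same conditional mean. Both labels are bits, so their conditional distributions agree.

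Lemma 5 now gives the claim. ∎

• **Step 3: Conclusion.** Suppose a learner has properties 1 and 2 of Theorem 1. Consider a test that runs the learner, enforcing its time and sample bounds, and evaluates its predictor on $n$ fresh examples of the last task. The test accepts if the empirical error is at most $\frac12-\frac\gamma2$. On the true curriculum it accepts with probability at least $\gamma-o(1)$.

Apart from a negligible event, the true curriculum and $H_0$ differ only if some first-layer example has $\lambda=0$. We have $S^{L/100}=n^{33L/100}\le n^{2J}$ and $\Pr[\lambda=0]\le n^{-3J}$. So this happens with probability at most
$$O(n^{23})\cdot n^{2J}\cdot n^{-3J}=o(1).$$
Since $J$ is constant, Lemma 8 implies that the test accepts in $H_{J+1}$ with probability at least $\gamma-o(1)$.

But $\lambda\le J$ always holds. In $H_{J+1}$ the labels of the last task are therefore fair coins independent of the inputs, and the test accepts with probability $e^{-\Omega(n)}$. This is a contradiction.

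Finally, suppose the allowed depth tends to infinity and a learner with property 2 runs in time $S^C$. It draws at most $S^C$ examples. For large $S$, it handles all curricula of the constant depth $\max(125,\lceil100C\rceil)$. This contradicts the first part. ∎

## B Proof of Proposition 2

Let $\tilde g_t$ be the classifier that (STACK) would return if its examples carried the *true* earlier features. That program is feasible, and it has at most $S$ variables.

• **Step 1: One task.** We recall the classical leave-one-out bound. Solve the program on $N+1$ examples. By the optimality conditions and Carathéodory's theorem, the solution is a nonnegative combination of at most $S$ tight constraint vectors. Deleting any other example leaves the solution unchanged, so that example is still classified correctly. By exchangeability, the classifier trained on $N$ examples has expected error at most $S/(N+1)$.

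• **Step 2: Coupling.** Let $B_l$ be the set of inputs on which some $\tilde g_t$ in layers $1,\dots,l$ errs when given the true features. The sample sizes decrease with the layer, so $\mathbb E\,\mathcal D(B_l)\le S^2/N_l$.

The examples of layer $l+1$ are independent of $B_l$. One of them falls in $B_l$ with probability at most
$$SN_{l+1}\cdot S^2/N_l\le\delta/S.$$
There are at most $S-1$ nonempty layers after the first. If this event occurs for none of them, induction on the layer shows that greedy stacking sees the true features on all its examples. It then returns exactly the classifiers $\tilde g_t$, and all its predictions are correct outside $B_L$.

By Markov's inequality, $\mathcal D(B_L)>\varepsilon$ with probability at most $S^2/(\varepsilon N_L)\le\delta/S$. A union bound proves the first claim. Each step is a convex quadratic program, which gives the running time.

• **Step 3: Common inputs.** Suppose all tasks label the same $N$ inputs. Each frozen classifier is correct on these inputs, so the learner always sees the true features. Then $\mathbb E\,\mathcal D(B_L)\le S^2/N$, and Markov's inequality finishes the proof. ∎

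## C Proof of Theorem 4

After the relabeling in $\mathrm{Fit}(\omega)$, the error of a classifier $h$ equals
$$\mathbb E\big[\omega(x,y)\mathbf 1[h(x)\ne y]\big]+\tfrac12\mathbb E[1-\omega(x,y)].$$
The second term does not depend on $h$. There are $T(T+1)\le2T^2$ calls, each on fresh data. So with probability at least $1-\delta$, every call for every task $t$ returns a classifier whose weighted error exceeds that of $g_t$, evaluated on the frozen features, by at most $\alpha$. We work on this event.

Let $B_t$ be the set of $x\in\Omega_t$ that lie in the mismatch event of Definition 2 or satisfy $\hat f_s(x)\ne f_s(x)$ for some $s\le t$. Define
$$\theta_t=\mathcal D(B_t)+T\alpha,\qquad\text{so that}\quad\theta_0\le\nu+T\alpha.$$

• **Step 1: One round of filtering.** Fix $t$ and write $B=B_{t-1}$. On $\Omega_{t-1}\setminus B$, the module $g_t$ applied to the frozen features equals $f_t$. Let $W_i=\{x\in U_i:\hat f_t(x)\ne f_t(x)\}$. The first call gives
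$$\mathcal D(W_0)\le\mathcal D(B)+\alpha\le\theta_{t-1}.$$

Split the mass removed in round $i$ into $a_i$, where $\hat f_t$ is wrong, and $b_i$, where $\hat f_t$ is right. Labels are binary, so the weighted error of $h_i$ is $\mathcal D(W_{i-1})-a_i+b_i/T$. The weighted error of $g_t$ is at most $\mathcal D(W_{i-1}\cap B)+\mathcal D(B)/T$. Comparing the two gives
$$\mathcal D(W_{i-1}\setminus B)+\frac{b_i}T\le a_i+\frac{\theta_{t-1}}T.$$

• **Step 2: One task.** Sum over $i\in[T]$. The sets $W_i$ decrease, and $\sum_ia_i\le\mathcal D(W_0)\le\theta_{t-1}$. Hence
$$T\,\mathcal D(W_T\setminus B)+\frac1T\sum_ib_i\le2\theta_{t-1}.$$
Since $B_t\subseteq B\cup W_T$, we obtain
$$\theta_t\le\Big(1+\frac2T\Big)\theta_{t-1},\qquad\mathcal D(\Omega_{t-1}\setminus\Omega_t)=\sum_i(a_i+b_i)\le3T\theta_{t-1}.$$

• **Step 3: All tasks.** The first inequality gives $\theta_t\le e^2\theta_0$ for all $t\le T$. An input on which some prediction is wrong lies either in $B_T$ or outside $\Omega_T$. The total mass of such inputs is at most
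$$e^2\theta_0+3T^2e^2\theta_0\le30\,T^2(\nu+T\alpha).\qquad∎$$
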